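# A Sharp Annotation Threshold for Adversarial Fair Self-supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many sensitive-attribute annotations are needed to learn a fair encoder by self-supervised contrastive learning. The learner knows all the unlabeled data. It must return an encoder that is fair for every downstream classifier, and whose global contrastive loss at temperature $\tau$ is within $\epsilon$ of the best fair encoder in a given class. We prove that, as $\tau,\epsilon\to0$, the worst-case number of annotations is

$$(1/\epsilon)^{\frac{1+o(1)}{8\tau\epsilon}}.$$

Above this threshold, a simple procedure succeeds for every dataset size and embedding dimension. Below it, every learner either misses the loss target or returns an encoder that reveals the attribute almost perfectly. This happens even for a class of constant size that contains a perfectly fair and nearly optimal encoder. For larger classes, choosing the annotations adaptively saves at most a logarithmic factor in the exponent.

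## 1 Introduction

Self-supervised contrastive learning trains one encoder on unlabeled data and reuses it across many tasks [2, 3]. Whatever the encoder records about a sensitive attribute is then available to all those tasks. It is therefore attractive to remove the attribute once, during pretraining. Since sensitive attributes are hard to collect, one would like to do this with a small annotated subset.

Qi, Hu, Lin and Yang [1] approach this goal through the game

$$\min_E\Phi(E),\qquad \Phi(E):=F(E)+\alpha\sup_D\ \mathbb E\log [D(Z)]_a. \tag{1}$$

Here $F$ is the global contrastive loss of the encoder $E$, $Z$ is its output, and the discriminator $D$ predicts the attribute $a$. They prove that their algorithm SoFCLR reaches an approximate stationary point when the second term is evaluated on $k$ annotated images. Their justification of fairness, however, uses an unrestricted discriminator and the full joint distribution. The two results leave open the question behind partial annotation: *how large must $k$ be for an encoder to be both fair and nearly optimal for the contrastive loss?*

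Two obstacles stand in the way. (i) Known fairness certificates require a noisy or coarsely quantized encoder [8, 9], and they do not bound the resulting loss of utility. (ii) Hardness of auditing a fixed encoder does not imply hardness of learning. A learner can design its own encoder, and may hide the attribute without ever identifying it.

We resolve both. Write $\Lambda=\log(1/\epsilon)/(8\tau\epsilon)$. The contributions are as follows.

1. We show that every encoder can be compressed to $e^{(2+36\tau+o(1))\Lambda}$ output values at a cost of $\epsilon$ in the loss. Consequently, $e^{(1+18\tau+o(1))\Lambda}$ annotations suffice, up to a factor logarithmic in the size of the class (Theorem 1).
2. We prove a lower bound with the same leading constant. With $e^{(1-\eta)\Lambda}$ annotations, no learner can reliably meet the loss target while keeping the attribute even slightly hidden (Theorem 2). The learner may output any randomized encoder in any dimension.
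3. We prove that $e^{\Omega(1/(\tau\epsilon))}$ annotations are still needed when they are chosen adaptively (Theorem 3).

At a fixed temperature, the best guarantee on the excess loss of a fair encoder therefore decays only like $\log\log k/\log k$.

**Table 1.** Comparison with earlier guarantees. "Fairness" means a finite-sample guarantee against all downstream classifiers.

| Reference | Fairness | Utility guarantee | Lower bound |
|---|---|---|---|
| Qi et al. [1] | No | Stationarity | No |
| Gitiaux and Rangwala [8] | Yes, in expectation | No | Auditing a fixed encoder |
| Jovanović et al. [9] | Yes | No | No |
| This work | Yes | Best fair encoder in the class | Every learner, sharp exponent |

## 2 Related Work

**Adversarial and Contrastive Fair Representation Learning.** Adversarial removal of a sensitive attribute goes back to [4, 5]. Beutel et al. [6] found empirically that few annotations can suffice to train the adversary. Elazar and Goldberg [7] found that a fresh classifier can often recover an attribute that appears to have been removed. Fair contrastive objectives are studied in [13, 14, 15]. The independence guarantee of [15], like that of [1], concerns a population optimum.

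**Certificates and Impossibility Results.** The closest work is by Gitiaux and Rangwala [8]. They control the error of a fairness certificate by the $\chi^2$-information between input and representation, make the bound dimension-free by adding Gaussian noise, and prove a lower bound for auditing a given encoder. FARE [9] obtains certificates from encoders with finite range, an idea that our upper bound also uses. Luo et al. [10] give high-confidence fairness tests. The impossibility results in [11, 12] concern unknown tasks and distributions, finite lists of criteria, or incompatible criteria. In our hard instances a good fair encoder exists, and the only obstacle is the lack of annotations.

**Techniques.** We use the alignment–uniformity decomposition [16] and the spectral view of augmentation [17]. Our compression is a Johnson–Lindenstrauss projection [18] followed by randomized rounding, as in quantized embeddings [19]. Collision statistics and birthday arguments are standard in distribution testing [20]. The query argument for Theorem 3 follows the classical lower bound for Simon's problem [21].

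Lemma 1 is closely related by duality to the Gaussian self-coupling inequality of Zou et al. [22], and we claim no novelty for it. We give a direct proof, whose first step comes from the analysis of Sinkhorn divergences [23]. The new ingredients are the sharp compression cost and the constructions in which every nearly optimal encoder leaks.

## 3 Preliminaries

**Notations.** Let $\mathcal D$ be a finite set of images, let $x$ be uniform on $\mathcal D$, and let $a=a(x)\in\{-1,1\}$ be its sensitive attribute. An augmentation is a Markov kernel from $\mathcal D$ to a finite set of views. Let $v,v^+$ be conditionally independent views of $x$, and let $v^-$ be a view of an independent image.

An encoder maps views to unit vectors in a Euclidean space of any finite dimension. It may be randomized, with fresh randomness at each call. Its outputs on $v,v^+,v^-$ are $Z,Z^+,Z^-$.

The **global contrastive loss** is

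$$F(E)=-\mathbb E\langle Z,Z^+\rangle+\tau\,\mathbb E_x\log\mathbb E\big[e^{\langle Z,Z^-\rangle/\tau}\mid x\big]. \tag{2}$$

This is the loss of [1, 3], with the additive constant and the numerical stabilizer removed and with negatives drawn from all of $\mathcal D$. We call $\mathbb E\langle Z,Z^+\rangle$ the alignment, and the second term the uniformity.

Throughout, $0<\tau\le1$, $0<\epsilon\le1/8$, and

$$L=\frac1{\tau\epsilon},\qquad \Lambda=\frac{L\log(1/\epsilon)}8,\qquad \kappa=\frac1{\log(1/\epsilon)}.$$

Asymptotic notation refers to $\epsilon\to0$ and is uniform in $\tau$.

## 4 The Formulation and Justification

We first quantify the distributional fairness of [1].

**Definition 1 (Distributional Unfairness).** The unfairness of $E$ is $\Delta(E)=\big(\operatorname{Var}\mathbb E[a\mid Z]\big)^{1/2}$.

Thus $\Delta(E)=0$ exactly when $Z$ and $a$ are independent, and post-processing cannot increase $\Delta$. If $\pi=\Pr(a=1)\in(0,1)$, Cauchy–Schwarz bounds the demographic parity gap of every classifier of $Z$ by $\Delta(E)/(4\pi(1-\pi))$.

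When $a$ is balanced, $\Delta(E)^2=1-\min_g\mathbb E(a-g(Z))^2$. A classifier that recovers $a$ with accuracy $1-\eta$ then forces

$$\Delta(E)^2\ge1-4\eta. \tag{3}$$

**Definition 2 (Fair Contrastive Learning).** A learner is given $\mathcal D$, the augmentation, a finite class $\mathcal E$ of encoders, and the attributes of $k$ independent uniform images. Its output $\widehat E$, which need not belong to $\mathcal E$, is an $(\epsilon,\delta)$-solution if

$$\Delta(\widehat E)\le\delta\quad\text{and}\quad F(\widehat E)\le F(E)+\epsilon\ \text{ for every }E\in\mathcal E\text{ with }\Delta(E)\le\delta/2.$$

A network whose parameters occupy $p$ bits gives a class with $\log|\mathcal E|\le p$. The loss of any encoder can be evaluated without annotations.

The next proposition explains why the dimension plays no role. For $0<r\le1$, let $\mathcal N$ be an $r$-net of the unit sphere in $\mathbb R^m$, of size $M\le(3/r)^m$. For a matrix $G$ with $m$ rows, let $Q_G(z)$ be a point of $\mathcal N$ nearest to $Gz/\|Gz\|$.

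**Proposition 1.** *If $m\ge8/\tau$ and $G$ has independent standard Gaussian entries, then every encoder satisfies*

$$\mathbb E_G\,F(Q_G\circ E)\le F(E)+\frac1{2(\tau m-4)}+\frac9m+5r^2.$$

**Remark:** Individual inner products move by about $m^{-1/2}$, but the loss pays only at second order. The choice

$$m=\Big\lceil\frac4\tau+\frac{1+18\tau}{2(1-\kappa)\tau\epsilon}\Big\rceil,\qquad r^2=\frac{\kappa\epsilon}5 \tag{4}$$

makes the cost at most $\epsilon$ and gives

$$\log M\le(2+36\tau+o(1))\Lambda. \tag{5}$$

The proof of the proposition is in Appendix A.

## 5 Algorithm and Analysis

### 5.1 Algorithm Design

We compress each candidate before looking at any annotation. The output probabilities $p(z)$ of a compressed encoder are then known from the unlabeled data. Its unfairness can be estimated from pairs of annotated images that receive the same code. For $n_0$ independent pairs $(a_i,Z_i)$, define

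$$U=\frac1{n_0(n_0-1)}\sum_{i\ne j}a_ia_j\Big(\frac{\mathbf 1[Z_i=Z_j]}{p(Z_i)}-1\Big). \tag{6}$$

**Algorithm 1 (Compress and Test).** The inputs are $\mathcal E$, $\epsilon$, and $\delta,\beta\in(0,1)$.

1. Choose $m,r$ by (4).
2. For each $E\in\mathcal E$, draw $G$ until $\widetilde E=Q_G\circ E$ satisfies $F(\widetilde E)\le F(E)+\epsilon$.
3. Form $T$ groups of $n_0=\lceil300\sqrt M/\delta^2\rceil$ annotated images, where $T$ is the least odd integer above $8\log(|\mathcal E|/\beta)$. Draw one view of each image.
4. Accept $\widetilde E$ if the median of (6) over the groups is at most $\delta^2/2$.
5. Return an accepted encoder of least loss, or a constant encoder if none is accepted.

### 5.2 Complexity Analysis

**Theorem 1.** *With probability at least $1-\beta$, Algorithm 1 returns an $(\epsilon,\delta)$-solution. The number of annotations it uses is at most*

$$e^{(1+18\tau+o(1))\Lambda}\,\delta^{-2}\log(2|\mathcal E|/\beta).$$

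**Remark:** The bound does not depend on $|\mathcal D|$ or on the embedding dimension. It makes no assumption about how the attribute depends on the image. The proof is in Appendix B.

## 6 Lower Bounds

### 6.1 Random Annotations

**Theorem 2.** *For each $\eta\in(0,1)$ there are $C_\eta,\epsilon_\eta>0$ with the following property. For all $\tau\le1$ and $\epsilon\le\epsilon_\eta$, there are a dataset, an augmentation, and a class $\mathcal E$ of at most $C_\eta$ deterministic encoders such that:*

*(a) The augmentation leaves the image unchanged with probability at least $1-\eta$.*

*(b) Every member of $\mathcal E$ has loss within $\eta\epsilon$ of the infimum over all encoders.*

*(c) For every learner using $k\le e^{(1-\eta)\Lambda}$ annotations, there are a balanced attribute and an $E_*\in\mathcal E$ with $\Delta(E_*)=0$ for which the following holds with probability at least $1-\eta$. Either $F(\widehat E)>F(E_*)+\epsilon$, or some classifier recovers $a$ from the output of $\widehat E$ with accuracy at least $1-\eta$.*

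**Remark:** The proof in Appendix C explains the constant $8$. A nearly optimal encoder must retain about $1/(2\tau\epsilon)$ linear measurements of the image, each to precision about $\sqrt\epsilon$. Whichever measurements it chooses, they identify one of about $\epsilon^{-1/(4\tau\epsilon)}$ codewords. The annotations say nothing about which encoder is fair until two of them share a codeword, and this takes the square root of that number.

**Corollary 1 (Sharp Threshold).** *Fix $\delta\in(0,1)$. Let $k_*$ be the least number of annotations with which some learner finds an $(\epsilon,\delta)$-solution with probability $2/3$ on every instance with $|\mathcal E|\le s$. If $\epsilon\to0$, $s\to\infty$ and $\log\log s=o(\Lambda)$, then*

$$(1-o(1))\Lambda\le\log k_*\le(1+18\tau+o(1))\Lambda.$$

*In particular, $\log k_*=(1+o(1))\Lambda$ when also $\tau\to0$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 and (3) with any fixed $\eta<(1-\delta^2)/4$. ∎

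The same order of growth governs the game (1), with $D$ unrestricted.

**Corollary 2 (The Adversarial Game).** *Fix $\alpha>0$. Define $k_\Phi$ like $k_*$, with the goal $\Phi(\widehat E)\le\min_{\mathcal E}\Phi+\epsilon$. In the same regime,*

$$(1-o(1))\Lambda\le\log k_\Phi\le(2+36\tau+o(1))\Lambda.$$

The proof is in Appendix B.2. The upper bound needs only a linear softmax discriminator on the one-hot code of the compressed encoder. The lower bound applies to SoFCLR with any discriminator and any number of iterations.

### 6.2 Adaptive Annotations

Choosing which images to annotate helps greatly when the class is small. If $x'$ is resampled from the law of $x$ given $Z$, then $\mathbb E[a(x)a(x')]=\Delta(E)^2+(\mathbb Ea)^2$. This standard identity lets one test a single encoder with $O(\delta^{-4})$ chosen annotations. The exponential cost returns once the class is moderately rich.

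**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\tau\le1$ and $\epsilon\le c$, there are a dataset, an augmentation and a class with $\log|\mathcal E|\le1/(\tau\epsilon)$ with the following property. For every learner that adaptively queries at most $e^{c/(\tau\epsilon)}$ attributes, there are a balanced attribute and an $E_*\in\mathcal E$ with $\Delta(E_*)=0$ such that*

$$\Pr\big[F(\widehat E)\le F(E_*)+\epsilon\ \text{ and }\ \Delta(\widehat E)\le0.3\big]<0.9.$$

## 7 Conclusions

The annotation cost of distributional fairness in contrastive learning is set by the temperature and the loss tolerance. It has a sharp threshold, which neither complete knowledge of the unlabeled data nor a stronger discriminator can lower.

These results are statistical and worst-case, and Algorithm 1 enumerates the class. Three quantitative gaps remain: the leading constant at fixed $\tau$, the factor two in Corollary 2, and the logarithm in the exponent for adaptive queries. Our lower bounds also do not cover augmentations that preserve the attribute with probability exactly one.

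## Appendix A. Compression Verification

*Proof of Proposition 1.* Fix unit vectors $z,z'$ and put $t=\langle z,z'\rangle$ and $\tilde t=\langle Q_G(z),Q_G(z')\rangle$. By Fubini and Jensen's inequality for the logarithm in (2), it suffices to prove

$$\mathbb E\tilde t\ge t-\frac3m-2r^2,\qquad \tau\log\mathbb Ee^{\tilde t/\tau}\le t+\frac1{2(\tau m-4)}+\frac6m+3r^2. \tag{7}$$

We use the following fact. A coordinate of a uniform unit vector in $\mathbb R^j$ is symmetric, and its $2p$-th moment is $(2p-1)!!/[j(j+2)\cdots(j+2p-2)]$. This is at most the corresponding moment of $N(0,1/j)$.

**Projection.** Let $y=Gz/\|Gz\|$, $y'=Gz'/\|Gz'\|$ and $s=\langle y,y'\rangle$. If $|t|=1$ then $s=t$, so suppose $|t|<1$. The vectors $Gz$ and $Gz'$ equal

$$\sqrt{(1+t)/2}\,\xi\pm\sqrt{(1-t)/2}\,\zeta$$

for independent standard Gaussian vectors $\xi,\zeta\in\mathbb R^m$. Put

$$X=\frac{\|\xi\|^2-\|\zeta\|^2}{\|\xi\|^2+\|\zeta\|^2},\qquad Y=\frac{\langle\xi,\zeta\rangle}{\|\xi\|\|\zeta\|},\qquad s_0=\frac{t+X}{1+tX}.$$

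The variables $X,Y$ are independent. They are distributed as coordinates of uniform unit vectors in $\mathbb R^{m+1}$ and $\mathbb R^m$, respectively. For $X$ this holds because $(1+X)/2$ is $\mathrm{Beta}(m/2,m/2)$.

Expanding the norms gives $s_0=s\sqrt{1-(1-s_0^2)Y^2}$, so $|s-s_0|\le Y^2$. Also,

$$s_0=t+(1-t^2)X-\frac{t(1-t^2)X^2}{1+tX},\qquad 1+tX\ge1-|t|.$$

Hence $|s-t-(1-t^2)X|\le2X^2+Y^2$, which gives $\mathbb Es\ge t-3/m$.

Let $\lambda=1/\tau$. Symmetry and the comparison of even moments give

$$\begin{aligned}\mathbb Ee^{\lambda(s-t)}&\le\mathbb E\big[\cosh(\lambda X)e^{2\lambda X^2}\big]\,\mathbb Ee^{\lambda Y^2}\\&\le\Big(1-\frac{4\lambda}m\Big)^{-1/2}\Big(1-\frac{2\lambda}m\Big)^{-1/2}\exp\frac{\lambda^2}{2(m-4\lambda)}.\end{aligned}$$

Since $4\lambda/m\le1/2$, it follows that $\tau\log\mathbb Ee^{s/\tau}\le t+1/(2(\tau m-4))+6/m$.

**Rounding.** Let $O$ be an independent Haar orthogonal matrix. Since $OG$ has the law of $G$, we may use $Q_{OG}$ and condition on $G$. Write $O^{-1}Q_{OG}(z)=y+e$, and define $e'$ in the same way. Then $\|e\|\le r$ and $\langle e,y\rangle=-\|e\|^2/2$.

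Let $e_\perp$ be the component of $e$ orthogonal to $y$, and $e'_\perp$ the component of $e'$ orthogonal to $y'$. We have

$$\big|\tilde t-s-\langle e_\perp,y'\rangle-\langle e'_\perp,y\rangle\big|\le2r^2.$$

The law of $e_\perp$ is rotation invariant in $y^\perp$, and likewise for $e'_\perp$. Each of the two inner products therefore has mean zero, and its moment generating function at $u$ is at most $\exp(u^2r^2/(2(m-1)))$. By Cauchy–Schwarz, their sum adds at most $2r^2/(\tau(m-1))\le r^2$ to $\tau\log\mathbb Ee^{\tilde t/\tau}$. This proves (7). ∎

## Appendix B. Analysis of the Algorithm and the Game

### B.1 Proof of Theorem 1

Step 2 terminates almost surely by Proposition 1 and (4), and it uses no annotations. Fix a compressed encoder and write $\Delta$ for its unfairness. Let $g(z)=\mathbb E[a\mid Z=z]-\mathbb Ea$.

Conditioned on $(a_i,Z_i)$, the $(i,j)$ summand of (6) has mean $a_ig(Z_i)$. This variable has mean $\Delta^2$ and second moment $\Delta^2$. The summand itself has second moment at most $M$. The variance formula for a U-statistic gives

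$$\mathbb EU=\Delta^2,\qquad \operatorname{Var}U\le\frac{4\Delta^2}{n_0}+\frac{4M}{n_0^2}.$$

Say that a group errs if $\Delta\le\delta/2$ and $U>\delta^2/2$, or if $\Delta>\delta$ and $U\le\delta^2/2$. In either case $|U-\Delta^2|\ge\max(\Delta,\delta)^2/4$. By Chebyshev's inequality, a group errs with probability at most

$$\frac{64}{n_0\delta^2}+\frac{64M}{n_0^2\delta^4}<\frac14.$$

By Hoeffding's inequality, the median errs with probability at most $e^{-T/8}\le\beta/|\mathcal E|$.

So, with probability at least $1-\beta$, no median errs. The output then has unfairness at most $\delta$. If $\Delta(E)\le\delta/2$, then $\Delta(\widetilde E)\le\delta/2$, so $\widetilde E$ is accepted and $F(\widehat E)\le F(E)+\epsilon$. The bound on the number $Tn_0$ of annotations follows from (5). ∎

### B.2 Proof of Corollary 2

Optimizing over $D$ gives $\Phi(E)=F(E)-\alpha H(a\mid Z)$.

**Upper bound.** Compress each candidate with tolerance $(1-\kappa)\epsilon$. Then (5) still holds, and data processing gives $\Phi(\widetilde E)\le\Phi(E)+(1-\kappa)\epsilon$.

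Let $t=(\kappa\epsilon/(6\alpha))^2$, which is at most $1/2$ for small $\epsilon$. Apply Hoeffding's inequality to all $2^{2M}$ events on $(a,Z)$ and to all candidates. With $O((M+\log|\mathcal E|)/t^2)$ annotations, every empirical law is within total variation $t$ of the true law, with probability at least $2/3$.

Conditional entropy is the least cross-entropy of a discriminator. Restricting its probabilities to $[t,1-t]$ raises this minimum by at most $2t$ and bounds the loss by $\log(1/t)$. The empirical and true conditional entropies thus differ by at most

$$2t+t\log(1/t)\le3\sqrt t=\kappa\epsilon/(2\alpha).$$

The compressed candidate that minimizes the empirical game therefore has $\Phi\le\min_{\mathcal E}\Phi+\epsilon$.

**Lower bound.** Use Theorem 2 with a fixed $\eta\le1/8$. If $\Phi(\widehat E)\le\Phi(E_*)+\epsilon$, then the output $Z$ of $\widehat E$ satisfies

$$F(\widehat E)+\alpha I(a;Z)\le F(E_*)+\epsilon.$$

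This excludes the first alternative in part (c). By part (b) and Pinsker's inequality, it also gives $\Delta(\widehat E)^2\le2I(a;Z)\le4\epsilon/\alpha$. For small $\epsilon$, (3) then excludes the second alternative. So the learner succeeds with probability at most $\eta$. ∎

## Appendix C. Analysis of the Lower Bounds

We first state three lemmas.

**Lemma 1.** *Let the output $Z$ of an encoder have mean $\mu$ and covariance $\Sigma$. For every symmetric $B$ with $\|B\|<1$, the uniformity is at least*

$$\|\mu\|^2+\operatorname{tr}(B\Sigma)+\frac\tau2\log\det(I-B^2).$$

In our constructions the views are themselves images, and $v$ is uniform on $\mathcal D$. Both constructions satisfy the following condition.

**Assumption 1.** The functions $\psi=(\psi_1,\dots,\psi_q)$ on $\mathcal D$ are orthonormal and have mean zero. There are $0<\gamma\le\rho$, $\omega\ge0$, and a coordinate projection $\Pi$ of rank $J\ge0$ such that every mean-zero $f$, with $\hat f=\mathbb E[f\psi]$, satisfies

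$$\mathbb E[f(v)f(v^+)]\le\hat f^\top(\rho I+\omega\Pi)\hat f+(\rho-\gamma)\big(\mathbb Ef^2-\|\hat f\|^2\big).$$

The next lemma shows that a small loss forces an encoder to retain many linear measurements of $\psi$ accurately.

**Lemma 2.** *Under Assumption 1, for every encoder there are $R\in[0,1]$, an orthogonal projection $P$ on $\mathbb R^q$, and a linear function $\hat\psi$ of $Z$ with values in the range of $P$ such that*

$$\mathbb E\|\hat\psi-P\psi(v)\|^2\le qR/\kappa, \tag{8}$$

*and, for all $b\ge0$ with $b+\omega<1$,*

$$F(E)+\rho\ge(\gamma-b)R+b-(b+\omega)\kappa-\frac\tau2\cdot\frac{b^2\operatorname{rank}P+2b\omega J+\omega^2\operatorname{tr}(P\Pi)}{1-(b+\omega)^2}. \tag{9}$$

The learner controls $P$, so we need a code that can be decoded from every large subspace. Let $\Gamma$ be the group of $d2^d$ maps of $\mathbb R^d$ generated by cyclic shifts and sign changes. Given $y_1,\dots,y_N$ and a subspace $V$ with orthogonal projection $P_V$, call $i$ *confusable* if

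$$\|P_V(gy_i-g'y_{i'})\|\le2r\sqrt d\qquad\text{for some }i'<i\text{ and }g,g'\in\Gamma.$$

**Lemma 3.** *Suppose $2\le m\le d$, $0<r\le1/2$ and $d^2\log(3/r)<N\le r^{1-m}4000^{-d}$. There are $y_1,\dots,y_N\in[1/2,2]^d$ with $\|y_i\|^2=d$ such that, for every $m$-dimensional $V$, at most $2N/d$ indices are confusable.*

### C.1 Proof of Lemma 1

Let $Z'$ be an independent copy of $Z$, let $g(z)=\mathbb Ee^{\langle z,Z'\rangle/\tau}$, and write $\bar z=z-\mu$. By Jensen's inequality, the uniformity is at least $\tau\mathbb E\log g(Z)$. Define

$$u(z)=g(z)^{-1/2}e^{(\langle\bar z,\mu\rangle+\|\mu\|^2/2)/\tau},\qquad \Psi(\xi)=\mathbb E_Z\Big[u(Z)e^{\langle\bar Z,\xi\rangle/\sqrt\tau-\|\bar Z\|^2/(2\tau)}\Big].$$

For $\xi\sim N(0,I)$,

$$\mathbb E\Psi(\xi)^2=\mathbb E\big[u(Z)u(Z')e^{\langle\bar Z,\bar Z'\rangle/\tau}\big]=\mathbb E\frac{e^{\langle Z,Z'\rangle/\tau}}{\sqrt{g(Z)g(Z')}}\le1.$$

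The last step uses $(g(Z)g(Z'))^{-1/2}\le(1/g(Z)+1/g(Z'))/2$.

The density of $N(0,I+B)$ relative to $N(0,I)$ has second moment $\det(I-B^2)^{-1/2}$. Integrating $\Psi$ against $N(0,I+B)$ and using Cauchy–Schwarz gives

$$\mathbb E\big[u(Z)e^{\bar Z^\top B\bar Z/(2\tau)}\big]\le\det(I-B^2)^{-1/4}.$$

Taking logarithms and applying Jensen's inequality,

$$-\frac12\mathbb E\log g(Z)+\frac{\|\mu\|^2+\operatorname{tr}(B\Sigma)}{2\tau}\le-\frac14\log\det(I-B^2).$$

Multiply by $2\tau$ and rearrange. ∎

### C.2 Proof of Lemma 2

Let $W=\mathbb E[Z\psi(v)^\top]$, $S=W^\top W$, and

$$R=1-\operatorname{tr}S=\mathbb E\|Z-W\psi(v)\|^2.$$

Let $P$ project onto the eigenvectors of $S$ with eigenvalue at least $\kappa/q$. Put $\hat\psi=(PSP)^+W^\top Z$, where $+$ denotes the pseudoinverse. Then

$$\hat\psi-P\psi=(PSP)^+W^\top(Z-W\psi),\qquad \|(PSP)^+W^\top\|^2\le q/\kappa.$$

This proves (8).

Apply Assumption 1 to each coordinate of $\mathbb E[Z\mid v]-\mu$ and sum. The alignment is at most

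$$\|\mu\|^2+\rho-\gamma R+\omega\operatorname{tr}(\Pi S).$$

Pad $Z$ with zeros so that its dimension is at least $q$, and write $W=OS^{1/2}$ with $O^\top O=I$. Bessel's inequality gives $\Sigma\succeq WW^\top=OSO^\top$. Let $B=P(bI+\omega\Pi)P\succeq0$ and apply Lemma 1 to $OBO^\top$. Subtracting the alignment,

$$F(E)+\rho\ge\gamma R+\operatorname{tr}(BS)-\omega\operatorname{tr}(\Pi S)+\frac\tau2\log\det(I-B^2).$$

The matrix $S-PSP$ is positive semidefinite with trace at most $\kappa$. Hence

$$\operatorname{tr}(BS)-\omega\operatorname{tr}(\Pi S)\ge b(1-R)-(b+\omega)\kappa.$$

Finally, $\log\det(I-B^2)\ge-\operatorname{tr}(B^2)/(1-(b+\omega)^2)$. Since $0\preceq P\Pi P\preceq I$,

$$\operatorname{tr}(B^2)\le b^2\operatorname{rank}P+2b\omega J+\omega^2\operatorname{tr}(P\Pi).$$

These inequalities give (9). ∎

### C.3 Proof of Lemma 3

Draw the $y_i$ independently as $y=\sqrt d\,w/\|w\|$, with $w$ uniform in $[1,2]^d$. We first show that, for every rank-$m$ orthogonal projection $P_0$ and every vector $z$,

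$$\Pr\big(\|P_0(y-z)\|\le4r\sqrt d\big)\le r^{-1}(12r)^m7^d. \tag{10}$$

The scale $\sqrt d/\|w\|$ is within $r$ of one of at most $1/r$ fixed numbers $s\in[1/2,1]$. For that $s$ we have $\|y-sw\|\le2r\sqrt d$. The event in (10) then confines $P_0w$ to a fixed $m$-dimensional ball of radius $12r\sqrt d$. The vector $(I-P_0)w$ always lies in a fixed $(d-m)$-dimensional ball of radius $\sqrt d$.

Comparison with the Gaussian integral shows that a $j$-dimensional ball of radius $\sqrt d$ has volume at most $e^{d/2}(2\pi)^{j/2}$. The product of the two volumes is therefore at most $(12r)^m(e\sqrt{2\pi})^d$. Summing over $s$ proves (10).

Fix $P_0$, and call $i$ bad if it meets the definition of confusable for $P_0$ with $4r$ in place of $2r$. Given the earlier points, (10) and $|\Gamma|\le4^d$ bound the probability that $i$ is bad by

$$N\,16^d\,r^{-1}(12r)^m7^d\le(1344/4000)^d\le e^{-d}.$$

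Hence more than $2N/d$ indices are bad with probability at most $2^Ne^{-2N}\le e^{-N}$.

The rank-$m$ projections have an $r$-net in operator norm of size at most $(3/r)^{d^2}<e^N$. So some choice of points has at most $2N/d$ bad indices for every $P_0$ in this net. Since $\|gy_i-g'y_{i'}\|\le2\sqrt d$, an index confusable for $V$ is bad for a net point within $r$ of $P_V$. ∎

### C.4 Proof of Theorem 2

Fix an integer $K\ge121/\eta^2$. Asymptotic notation may depend on $K$, and $\epsilon$ is sufficiently small. Set

$$d=\lceil KL\rceil,\quad J=K^2\lceil L/K^5\rceil,\quad m=\lceil(1/2-3/K)L\rceil,$$

$$\omega=K^2\epsilon,\quad r=\sqrt\epsilon/\kappa,\quad N=\lfloor r^{1-m}4000^{-d}\rfloor.$$

Then

$$\log N=2(1-6/K+o(1))\Lambda,\qquad \tau\omega J=1/K+o(1),\qquad \tau\omega^2J=(K+o(1))\epsilon. \tag{11}$$

Since $L\ge1/\epsilon$, we have $N\ge e^L>d^2\log(3/r)$. Take the points $y_i$ from Lemma 3.

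**Step 1: The data.** An image is a tuple

$$x=(i,c,\sigma,u)\in[N]\times\mathbb Z_d\times\{\pm1\}^d\times\{\pm1\}^J.$$

We call $i$ its index. Let $\phi_j(x)=\sigma_jy_{i,j+c}$, with $j+c$ taken modulo $d$. Let $\psi=(\phi,u)$ and $q=d+J$, and let $\Pi$ project onto the $u$-coordinates.

We have $\|\phi\|^2=d$, $|\psi_j|\le2$ and $\mathbb E\psi_j^2=1$. Given $(i,c)$, the signs of the $\psi_j$ are independent and uniform. The products $\psi_A=\prod_{j\in A}\psi_j$ are therefore pairwise orthogonal.

With probability $1-1/K$, the augmentation returns $x$. Otherwise it draws $v$ from the Riesz product density

$$\prod_{j=1}^q\big(1+\theta_j\psi_j(x)\psi_j(v)\big)$$

relative to the uniform law. This gives part (a).

To define the $\theta_j$, put $\lambda(t)=(1-1/K+t/K)^2$ and $\rho=\lambda(0.01)$. Take $\theta_j=0.01$ for $j\le d$. For $j>d$, take the $\theta_j\in[0.01,0.02]$ with $\lambda(\theta_j)=\rho+\omega$.

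The Riesz kernel is positive, symmetric and stochastic. It has eigenvalue $\mathbb E[\psi_A^2]\prod_{j\in A}\theta_j$ on $\psi_A$, and it vanishes on the orthogonal complement of these functions. For $|A|\ge2$ the eigenvalue is at most $0.08^2$. The operator of the pair $(v,v^+)$ is obtained by applying $\lambda$ to these eigenvalues. Thus Assumption 1 holds with $\gamma=\lambda(0.01)-\lambda(0.0064)$, a positive number depending only on $K$.

**Step 2: The class.** Split $[J]$ into $K^2$ equal blocks. Put $J_0=J(1-K^{-2})$ and $w_0=(1-\tau\omega J_0)/d$. For each block $A$, the class contains

$$E_A(v)=\big(\sqrt{w_0}\,\phi(v),\ \sqrt{\tau\omega}\,(u_\ell(v))_{\ell\notin A}\big).$$

This is a unit vector, and its alignment is $\rho+\tau\omega^2J_0$.

To bound its uniformity, average over the signs of $v^-$. Using $\cosh t\le e^{t^2/2}$ and $\sum_j\phi_j(v)^2\phi_j(v^-)^2\le4d$, we get the bound $2/(\tau d)+\tau\omega^2J_0/2$. By (11),

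$$F(E_A)+\rho\le(3/K-K/2)\epsilon. \tag{12}$$

**Step 3: What a good encoder retains.** Apply Lemma 2 to an arbitrary encoder, and put $t=\operatorname{tr}(P\Pi)/J\in[0,1]$. Taking $b=0$ in (9) gives

$$F(E)+\rho\ge\gamma R-(Kt/2+o(1))\epsilon. \tag{13}$$

Here and below, the error terms do not depend on the encoder. Inequalities (12) and (13) prove part (b).

Call $E$ *competitive* if $F(E)+\rho\le(1+3/K-K/2)\epsilon$. By (12), an encoder that is not competitive has $F(E)>F(E_A)+\epsilon$ for every block $A$.

For a competitive encoder, (13) gives $\gamma R/\epsilon+K(1-t)/2\le2$. Hence

$$R\le2\epsilon/\gamma,\qquad 1-t\le4/K. \tag{14}$$

Taking $b=2\epsilon\le\gamma$ in (9) and dividing by $\epsilon$ gives

$$2-\frac{2\operatorname{rank}P}L-\frac2K-\frac K2-o(1)\le1+\frac3K-\frac K2.$$

Therefore

$$\operatorname{rank}P\ge\Big(\frac12-\frac5{2K}-o(1)\Big)L\ge m+J. \tag{15}$$

**Step 4: Decoding.** By (15), the range of $P$ contains an $m$-dimensional subspace $V$ of $\mathbb R^d\times\{0\}$. Note that $P_VP\psi=P_V\phi$. By (8), (14) and Markov's inequality,

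$$\Pr\big(\|P_V\hat\psi-P_V\phi(v)\|>r\sqrt d\big)\le\frac{qR}{\kappa r^2d}=O(\kappa).$$

Let $\hat\imath$ be the least $i'$ for which $\|P_V\hat\psi-P_Vgy_{i'}\|\le r\sqrt d$ for some $g\in\Gamma$, and let it be arbitrary if there is none. Outside the event above, $\hat\imath$ is the index of $v$ unless that index is confusable. By Lemma 3, this decoder fails with probability $O(\kappa)+2/d=o(1)$.

Next, decode each bit $u_\ell(v)$ by the sign of the corresponding coordinate of $\hat\psi$. The expected number of wrong bits is at most

$$\mathbb E\|\Pi(\hat\psi-\psi)\|^2\le\frac{2qR}\kappa+2\operatorname{tr}(\Pi(I-P))\le\Big(\frac8K+o(1)\Big)J.$$

Let $\mathrm{err}_\ell(E)$ be the least error probability for recovering the pair $(i(x),u_\ell(x))$ from $Z$. Since $\Pr(v\ne x)\le1/K$, every competitive encoder satisfies

$$\frac1J\sum_{\ell=1}^J\mathrm{err}_\ell(E)\le\frac{10}K. \tag{16}$$

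**Step 5: The attribute.** Draw $h\in\{\pm1\}^N$ and $\ell\in[J]$ uniformly and independently, and set

$$a(x)=h_iu_\ell.$$

This attribute is balanced. Let $E_*=E_A$ for the block $A$ containing $\ell$. Flipping $u_\ell$ in both $x$ and $v$ preserves their joint law, fixes $E_*(v)$, and flips $a$. Thus $\Delta(E_*)=0$.

Except with probability $k^2/N$, the annotated images have distinct indices. In that case their attributes are independent uniform signs, whatever the images and $\ell$ are. The law of $(\widehat E,\ell)$ is therefore within total variation $k^2/N$ of a law in which $\ell$ is uniform and independent of $\widehat E$. By (11) and $6/K<\eta$, we have $k^2/N=o(1)$.

Applying Markov's inequality to (16),

$$\Pr\big[\widehat E\text{ is competitive and }\mathrm{err}_\ell(\widehat E)>K^{-1/2}\big]\le10K^{-1/2}+o(1)\le\eta.$$

This bound holds on average over $(h,\ell)$, so it holds for some fixed choice. When $\mathrm{err}_\ell(\widehat E)\le K^{-1/2}$, decoding $(i,u_\ell)$ and returning $h_iu_\ell$ predicts $a$ with accuracy at least $1-\eta$. This proves part (c), with $C_\eta=K^2$. ∎

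### C.5 Proof of Theorem 3

Let $d=100\lfloor L/20000\rfloor$. Then $1/(\tau d)=(200+o(1))\epsilon$ and $2^{-d}=o(\epsilon)$.

**Step 1: The data.** We need a binary linear code $\mathcal C$ of length $d$ with three properties:

- $|\mathcal C|\ge2^{d/2}$.
- Both $\mathcal C$ and its dual $\mathcal C^\perp$ have minimum distance greater than $0.1d$.
- The set $\mathcal T$ of codewords of weight $0.12d$ has size at least $2^{0.02d}$.

Take the kernel of a uniformly random $(d/2)\times d$ binary matrix. There are at most $2^{0.47d}$ words of weight at most $0.1d$, so each distance condition fails with probability at most $2^{-0.03d}$. There are at least $2^{0.529d}/(d+1)$ words of weight $0.12d$. Their membership events are pairwise independent with probability $2^{-d/2}$, so Chebyshev's inequality gives the last property with probability $1-o(1)$.

Regard $\mathcal D=\mathcal C$ as a subgroup of $\{\pm1\}^d$ under coordinatewise multiplication. The augmentation returns $x$ with probability $0.99$. Otherwise it returns $x\xi$, where $\xi\in\mathcal C$ has probability proportional to $\prod_j(1+\theta\xi_j)$ and $\theta=2^{-40}$.

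The characters of $\mathcal C$ correspond to cosets of $\mathcal C^\perp$. Identifying subsets of $[d]$ with binary words, we have

$$\mathbb E\prod_{j\in A}\xi_j=\frac{\sum_{A'\in A+\mathcal C^\perp}\theta^{|A'|}}{\sum_{A'\in\mathcal C^\perp}\theta^{|A'|}}.$$

Apart from a lightest word, every word in a coset has weight greater than $d/20$. These words contribute at most $2^d\theta^{d/20}=2^{-d}$. The ratio is thus within $2^{-d}$ of $\theta^w$, where $w$ is the least weight in the coset.

Put $\lambda(s)=(0.99+0.01s)^2$. Assumption 1 holds with

$$\psi(v)=v,\qquad J=\omega=0,\qquad \rho=\lambda(\theta+2^{-d}),\qquad \gamma=\lambda(\theta)-\lambda(2\theta^2).$$

**Step 2: The class.** For $t\in\mathcal T$, let $E_t$ keep the $0.88d$ coordinates where $t_j=1$ and normalize them. The class has $\log|\mathcal E|\le d\le L$, and each member has alignment $\rho-o(\epsilon)$.

Let $s=1/(0.88\tau d)$, which is at most $\theta$ for small $\epsilon$. Expanding each factor $e^{sv_jv_j^-}=\cosh s\,(1+v_jv_j^-\tanh s)$ gives

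$$\mathbb E\big[e^{\langle Z,Z^-\rangle/\tau}\mid v\big]\le(\cosh s)^{0.88d}\sum_{A\in\mathcal C^\perp}(\tanh s)^{|A|}\le e^{0.44ds^2}(1+2^{-d}).$$

Hence $F(E_t)+\rho\le1/(1.76\tau d)+o(\epsilon)\le113.7\epsilon$.

**Step 3: What a good encoder retains.** Call $E$ competitive if $F(E)+\rho\le114.7\epsilon$. For such an encoder, (9) with $b=0$ gives $R=O(\epsilon)$. Moreover, $\operatorname{rank}P>0.87d$. Otherwise (9) with $b=1/(0.87\tau d)$ would give

$$F(E)+\rho\ge1/(1.74\tau d)-o(\epsilon)>114.9\epsilon.$$

Let $v'$ be a conditionally independent copy of $v$ given $Z$. By (8),

$$\mathbb E\|v-v'\|^2\le2\,\mathbb E\|v-\hat\psi\|^2\le2(0.13d+dR/\kappa)\le0.28d.$$

Distinct codewords have squared distance greater than $0.4d$. Every competitive encoder therefore has

$$\Pr(v=v')\ge0.3. \tag{17}$$

**Step 4: The attribute.** Draw $t$ uniformly from $\mathcal T$. Then draw $a$ uniformly subject to $a(xt)=-a(x)$ for all $x$. This attribute is balanced, and the symmetry $(x,v)\mapsto(xt,vt)$ shows that $\Delta(E_t)=0$.

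For the learner's output, define

$$Y=\mathbb E\big[(\mathbb E[a(v)\mid Z])^2\big]=\mathbb E[a(v)a(v')]\in[0,1],$$

where $a$ and $\widehat E$ are held fixed inside the expectations. Since $|\mathbb E[a(x)\mid v]-a(v)|\le0.02$, we have $\sqrt Y\le\Delta(\widehat E)+0.02$.

Condition on the learner's internal randomness, and assume without loss of generality that it makes exactly $k\le2^{d/200}$ distinct queries. Let $\mathcal G$ be the event that no two queried images have product $t$. For any transcript, and any $t$ outside its pairwise products, the transcript has probability $2^{-k}$ given $t$. It follows that $\Pr(\mathcal G)\ge1-k^2/|\mathcal T|=1-o(1)$.

Given the transcript and $\mathcal G$, the shift $t$ is uniform on at least $|\mathcal T|-k^2$ values. Given $t$ as well, the signs on the unqueried pairs $\{x,xt\}$ are independent and uniform. So $a(v)a(v')$ has conditional mean zero unless $v'\in\{v,vt\}$ or $v$ lies in a queried pair. If the output is competitive, (17) gives

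$$\mathbb E[Y\mid\text{transcript},\mathcal G]\ge0.3-\frac1{|\mathcal T|-k^2}-\frac{2k}{|\mathcal C|}=0.3-o(1).$$

Suppose the learner met both targets with probability at least $0.9$ for every $(t,a)$, with $E_*=E_t$. Its output would be competitive with probability at least $0.9$, so $\mathbb EY\ge0.27-o(1)$. The fairness target would give $\mathbb EY\le0.32^2+0.1<0.21$, a contradiction. Finally, $2^{d/200}\ge e^{cL}$ for a sufficiently small absolute constant $c$. ∎
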